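\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{mathtools}

\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rep}{Rep}

\begin{document}

\title{A Short Proof of a PIR Rate for Reed--Solomon Coded Data with Arbitrary Collusion Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private Information Retrieval (PIR) lets a user obtain a file from a storage system while hiding which file it is. Tajeddine et al.\ gave an achievable PIR rate for coded data under an arbitrary collusion pattern. We give a short proof of their theorem that uses only polynomial interpolation. It applies to every storage code that becomes a generalized Reed--Solomon code over an extension field. The theorem was stated for all MDS codes, but in that generality it is false for the linear, zero-error schemes it concerns. A separate argument shows that for every other linear MDS code it fails for some collusion pattern once there are enough files. The short proof therefore covers exactly the codes for which the theorem holds.
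\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR), introduced by Chor \emph{et al.}~\cite{CGKS}, is the problem of reading one of $m$ files from $n$ servers without telling them which one. The efficiency of a scheme is measured by its rate, the size of the file divided by the size of the download. The achievable rates depend on how the files are stored and on which servers may pool their queries.

{\em Replication-based PIR:} When every server holds every file, the optimal rate is known, both when any $t$ servers may collude~\cite{SJ} and for an arbitrary family of colluding sets~\cite{YLK}.

{\em Coding-based PIR:} Schemes for data stored with an $[n,k]$ maximum distance separable (MDS) code were given in~\cite{TGE}. For generalized Reed--Solomon (GRS) codes, Freij-Hollanti \emph{et al.}~\cite{FGHK} used star products to reach the rate $(n-k-t+1)/n$ against any $t$ colluding servers. A variant written in terms of polynomials, in which each round is decoded with the help of the earlier ones, appears in~\cite{Byz}. D'Oliveira and El Rouayheb~\cite{DE} described such schemes in terms of noise queries and mixed queries, and gave a construction without star products for $k=2$ or $n=k+t$. For two files, rates above the capacity once conjectured in~\cite{FGHK} were found in~\cite{SJ2,STXZ}. Upper bounds for restricted classes of linear schemes are proved in~\cite{HFLH}.

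{\em Collusion patterns:} Tajeddine \emph{et al.}~\cite{source} considered coded data with an arbitrary family of colluding sets; see~\cite{ZG} for a different scheme in this setting. Their main general result~\cite[Thm.~2]{source} reads as follows. Suppose the storage code is MDS, and exactly $p\ge k$ servers lie in no colluding set of size greater than $t$. Then files can be downloaded privately at rate
\begin{equation}\label{eq:rate}
\min\left\{\frac{p}{p+k+t-1},\ \frac{n-k-t+1}{n}\right\}.
\end{equation}
Their proof punctures the scheme of~\cite{FGHK}. It thereby relies on the minimum distance of a star product, the dual of a GRS code, and decoding with a parity check matrix. For the passage from single symbols to whole files it refers to the conference version of~\cite{TGE}. Since~\cite{FGHK} provides the required rate for GRS codes, the argument does not cover all MDS codes.

{\em Contributions:} Section~\ref{sec:main} proves \eqref{eq:rate} for every code that is GRS over some extension field. The proof uses one fact: a polynomial of degree less than $r$ can be prescribed freely at $r$ points, and is determined by its values there. It needs no auxiliary codes, duality or puncturing. One formula schedules the whole download, and both terms of \eqref{eq:rate} are treated at once.

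What is simplified is the proof, and we do not claim a new kind of query. The masks are those of~\cite{FGHK}, that is, Shamir's secret sharing~\cite{Shamir}. The idea of reading only from servers outside the large colluding sets comes from~\cite{source}. Our schedule is the cyclic one of~\cite{TGE,FGHK}, with single symbols in place of the recursively shifted blocks of~\cite{FGHK}. This may take more stripes, which does not affect the rate.

Our hypothesis on the code is narrower than the one printed in~\cite{source}, and it has to be. Section~\ref{sec:converse} shows that for every other linear MDS code there is a pattern for which no linear zero-error scheme reaches \eqref{eq:rate} when $m$ is large. For star product schemes, the special role of GRS codes was observed in~\cite[Thm.~9]{FGHK}, using~\cite{MZ}. Our bound allows any distribution of linear queries and any number of stripes. It is not used in the proof of \eqref{eq:rate}. Finally, Section~\ref{sec:partition} derives the partition rates of~\cite{source} from one identity.

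\section{Preliminary Definitions}

Let $\F$ be a finite field and $C\subseteq\F^n$ a linear code of dimension $k$, with $1\le k<n$. Each of the $m$ files consists of $L$ \emph{stripes} of $k$ symbols, and each stripe is encoded as a word of $C$. As in~\cite{source}, the scheme may choose $L$. Server $j\in[n]$ stores the vector $y_j\in\F^{mL}$ of the $j^{th}$ coordinates of all these words.

\begin{definition}\label{def:scheme}
In a \emph{linear PIR scheme}, a user who wants file $i$ sends each server $j$ a random, possibly empty, list of queries $q\in\F^{mL}$, chosen independently of the data. The server returns $\langle q,y_j\rangle$ for each of them. The queries and responses must always determine file $i$. The \emph{rate} is $kL/D$, where $D$ is the expected number of symbols returned when $i$ is uniform in $[m]$.
\end{definition}

The restriction to linear schemes is a standing assumption of~\cite[Sec.~II]{source}.

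\begin{definition}
A \emph{collusion pattern} is a family $\T$ of subsets of $[n]$ that is closed under taking subsets. A scheme is \emph{$\T$-secure} if, for each $T\in\T$, the joint distribution of the queries sent to $T$ does not depend on $i$. For $t\ge1$ we put
\[
I_t=[n]\setminus\bigcup_{T\in\T,\ |T|>t}T.
\]
\end{definition}

\begin{definition}\label{def:rs}
The code $C$ is \emph{of Reed--Solomon type} if there are a finite extension $\K\supseteq\F$, distinct $\alpha_1,\dots,\alpha_n\in\K$ and nonzero $v_1,\dots,v_n\in\K$ such that each word of $C$ has the form $(v_jf(\alpha_j))_{j\in[n]}$ with $f\in\K[z]$ of degree less than $k$.
\end{definition}

GRS codes are the case $\K=\F$. For any code of Reed--Solomon type \emph{we may work over $\K$, and regard a stripe as a polynomial $f$ of degree less than $k$ of which server $j$ stores $f(\alpha_j)$}. Indeed, let $\theta_1,\dots,\theta_d$ be a basis of $\K$ over $\F$, and take the stripes of each file $d$ at a time. From its symbols $x_1,\dots,x_d$ of such a group, server $j$ forms $v_j^{-1}\sum_s\theta_sx_s$. These are the values of one polynomial of degree less than $k$, which determines the $d$ stripes. A $\K$-linear response consists of $d$ responses that are $\F$-linear, so rates are unchanged.

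\section{Solving Partial Collusion by Interpolation}\label{sec:main}

A small case shows the whole argument.

\begin{example}
Let $n=7$ and $k=t=2$, and let $\T$ be generated by all pairs together with $\{4,5,6,7\}$, so that $I_2=\{1,2,3\}$. Give each file three stripes. The database is a vector $f(z)$ of polynomials of degree at most $1$. Let $e_1,e_2,e_3$ be the unit vectors that select the stripes of the desired file. In each of two rounds the user draws a random vector $g(z)$ of polynomials of degree at most $1$. Server $j\le 6$ receives $g(\alpha_j)$ plus the following mark:
\[
\begin{array}{c|cccccc}
\text{server}&1&2&3&4&5&6\\ \hline
\text{round }1&e_1&e_2&e_3&0&0&0\\
\text{round }2&e_3&e_1&e_2&0&0&0
\end{array}
\]
Servers $4,5,6$ return three values of $\langle g(z),f(z)\rangle$, which has degree at most $2$. The user interpolates it and subtracts it from the other responses. After both rounds she knows each stripe at two points, so the rate is $6/12$. Any two servers see uniform queries, and the large colluding set sees no mark.
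\end{example}

In general we may assume $t\le n-k$, since otherwise \eqref{eq:rate} is not positive.

\begin{theorem}\label{thm:main}
Let $C$ be of Reed--Solomon type, let $\T$ be a collusion pattern, and let $1\le t\le n-k$ satisfy $p=|I_t|\ge k$. Then for every $m$ there is a $\T$-secure linear PIR scheme of rate \eqref{eq:rate}.
\end{theorem}

\begin{IEEEproof}
Put $L=\min\{p,n-k-t+1\}$ and $N=L+k+t-1$, so that $N\le n$ and \eqref{eq:rate} equals $L/N$. Number the servers so that $I_t=[p]$, and use only the first $N$. These include $I_t$, because $L=p$ or $N=n$. Give each file $L$ stripes. The database is a vector $f(z)$ of $mL$ polynomials of degree less than $k$. Let $e_1,\dots,e_L$ be the unit vectors that select the stripes $f_1,\dots,f_L$ of the desired file.

{\em Queries:} In round $a=0,\dots,k-1$, draw a fresh uniform vector $g(z)$ of $mL$ polynomials of degree less than $t$. For each $b\in[L]$, give the mark $e_b$ to the server in $[p]$ congruent to $a+b$ modulo $p$. Send each server $j\in[N]$ the vector $g(\alpha_j)$ plus its mark, if it has one. Since $L,k\le p$, each round marks $L$ distinct servers, and each mark visits $k$ distinct servers.

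{\em Decoding:} The polynomial $h=\langle g,f\rangle$ has degree less than $k+t-1$. The $k+t-1$ unmarked servers return $h(\alpha_j)$, which determines $h$. A server marked $e_b$ returns $h(\alpha_j)+f_b(\alpha_j)$, which then gives $f_b(\alpha_j)$. After $k$ rounds each $f_b$ is known at $k$ points, and so is determined. The rate is $kL/(kN)=L/N$.

{\em Privacy:} A set $T\in\T$ either misses $I_t$ and has no marks, or has at most $t$ members. In both cases its marks in a given round, with $0$ for no mark, are the values $u(\alpha_j)$ of a vector $u(z)$ of polynomials of degree less than $t$. So $T$ sees values of $g+u$, which has the same distribution as $g$ whichever file is requested. The rounds are independent, so the same holds for all rounds jointly.
\end{IEEEproof}

\section{Other MDS Storage Codes}\label{sec:converse}

This section shows that Theorem~\ref{thm:main} extends to no further linear MDS code. Let $C$ be MDS. For a $k$-set $S\subseteq[n]$ and $s\in S$, let $\gamma_s$ be the codeword that is $1$ at $s$ and $0$ on the rest of $S$. These words form a basis of $C$. A nonzero codeword has fewer than $k$ zeros, so all entries and all $2\times2$ minors of $(\gamma_s(j))_{s\in S,j\notin S}$ are nonzero. The same then holds for
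\[
B_S=\big(1/\gamma_s(j)\big)_{s\in S,\ j\notin S}.
\]

\begin{example}\label{ex:hexa}
Let $\F=\{0,1,\omega,\omega^2\}$. The hexacode is the $[6,3]$ MDS code generated by
\[
\begin{bmatrix}
1&0&0&1&1&1\\
0&1&0&1&\omega&\omega^2\\
0&0&1&1&\omega^2&\omega
\end{bmatrix}.
\]
Here $B_{\{1,2,3\}}$ is a Vandermonde matrix of rank $3$. For a code of Reed--Solomon type, Lagrange's formula shows that $B_S$ is $(\alpha_j-\alpha_s)$ with rescaled rows and columns, which has rank at most $2$. So the hexacode is not of this type. If $\T$ is generated by all pairs and $t=2$, then \eqref{eq:rate} equals $1/3$. Theorem~\ref{thm:converse} below bounds the rate of every secure linear scheme by $30/91+45/m$, which is less than $1/3$ for $m>12285$.
\end{example}

The next lemma is a form of the known description of GRS codes by Cauchy matrices~\cite{RS,RL}. We include a proof.

\begin{lemma}\label{lem:cauchy}
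If $C$ is MDS and some $B_S$ has rank at most $2$, then $C$ is of Reed--Solomon type.
\end{lemma}

\begin{IEEEproof}
We first find, in an extension of $\F$, distinct $\alpha_1,\dots,\alpha_n$ and nonzero $\nu_1,\dots,\nu_n$ with
\begin{equation}\label{eq:cauchy}
1/\gamma_s(j)=\nu_s\nu_j(\alpha_j-\alpha_s)\qquad(s\in S,\ j\notin S).
\end{equation}
If $B_S$ has one row or one column, take any distinct $\alpha_x$ and solve for the $\nu_x$. Otherwise, the rank condition lets us write $1/\gamma_s(j)=\det(w_s,w_j)$ with $w_1,\dots,w_n\in\F^2$. These vectors are pairwise independent, since the entries and $2\times2$ minors of $B_S$ are nonzero. Over a large enough extension, a shear makes all their first coordinates nonzero and preserves determinants. Writing $w_x=\nu_x(1,\alpha_x)$ then gives \eqref{eq:cauchy}.

Now put $\pi(z)=\prod_{s\in S}(z-\alpha_s)$ and $f_s=\pi/(\nu_s(z-\alpha_s))$. Let $v_s=1/f_s(\alpha_s)$ for $s\in S$, and $v_j=1/(\nu_j\pi(\alpha_j))$ for $j\notin S$. Then $\gamma_s(x)=v_xf_s(\alpha_x)$ for all $s\in S$ and $x\in[n]$.
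\end{IEEEproof}

In particular, an MDS code that is not of Reed--Solomon type has $k\ge3$ and $n-k\ge3$.

\begin{theorem}\label{thm:converse}
Let $C$ be a linear MDS code that is not of Reed--Solomon type, and let $t=n-k-1$. Every linear PIR scheme for $m$ files that is secure against all sets of $t$ servers has rate at most
\[
\frac{2k(n-1)}{kn(n-1)+1}+\frac km\binom nt .
\]
For large $m$ this is less than $2/n$, the value of \eqref{eq:rate} for this pattern.
\end{theorem}

\begin{IEEEproof}
Write $\F^{mL}=M_1\oplus\dots\oplus M_m$, with one $L$-dimensional summand for each file, and let $i$ be uniform in $[m]$. Suppose that server $j$ receives $\ell_j$ queries, spanning a space $Q_j$. Put
\[
Q_T=\sum_{j\in T}Q_j,\qquad P=\sum_{|T|=t}(M_i\cap Q_T),
\]
and $\lambda=\dim(M_i/P)$. Thus a vector of $M_i$ lies in $P$ whenever it is a sum of vectors from at most $t$ of the $Q_j$.

{\em Privacy:} For a fixed space $Q_T$, the dimensions of $M_1\cap Q_T,\dots,M_m\cap Q_T$ add up to at most $\dim Q_T$. Since $Q_T$ is independent of $i$ when $|T|=t$, we get $\E\dim(M_i\cap Q_T)\le D/m$. Hence
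\begin{equation}\label{eq:lambda}
\E\lambda\ge L-\binom nt\frac Dm .
\end{equation}

{\em Decoding:} Now fix $i$ and the queries. Let $U=\Hom(C,M_i)$, a space of dimension $kL$. We claim that there are linear maps $\phi_j:U\to Q_j$ with
\begin{equation}\label{eq:decode}
u(\gamma)=\sum_{j=1}^n\gamma(j)\,\phi_j(u)\qquad(u\in U,\ \gamma\in C).
\end{equation}
Given $u$, write $u(\gamma)=\sum_j\gamma(j)x_j$ with $x_j\in M_i$. The linear function $\sum_j\langle x_j,y_j\rangle$ of the database depends only on file $i$, so it vanishes whenever all responses vanish. It is therefore a linear combination of the responses, say $\sum_j\langle q_j,y_j\rangle$ with $q_j\in Q_j$. Evaluating on the databases $y_j=\gamma(j)v$, for all $v\in\F^{mL}$, gives $u(\gamma)=\sum_j\gamma(j)q_j$. Set $\phi_j(u)=q_j$ on a basis of $U$ and extend linearly. This proves the claim.

Put $U_j=\ker\phi_j$, which has codimension at most $\ell_j$ in $U$. Let $\delta_{ab}=\codim(U_a+U_b)$ and $\Delta=\sum_{a<b}\delta_{ab}$.

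{\em Pairs of servers:} Let $a\ne b$ and $u\in U_a\cap U_b$. Choose a $k$-set $S$ that avoids $a$ and $b$. For $\gamma=\gamma_s$, the sum \eqref{eq:decode} has at most $n-(k-1)-2=t$ nonzero terms, so $u(\gamma_s)\in P$. Thus $U_a\cap U_b\subseteq\Hom(C,P)$, and the latter has codimension $k\lambda$. It follows that $\delta_{ab}\le\ell_a+\ell_b-k\lambda$. Summing over all pairs,
\begin{equation}\label{eq:upper}
2\Delta\le2(n-1)\sum_j\ell_j-kn(n-1)\lambda .
\end{equation}

{\em Triples of servers:} Fix a set $Z$ of $k-1$ servers and a nonzero codeword $\gamma$ that vanishes on $Z$. The map $\psi:U\to M_i/P$ given by $\psi(u)=u(\gamma)+P$ is onto. Take $a\notin Z$ and $S=Z\cup\{a\}$, so that $\gamma$ is a multiple of $\gamma_a$. By Lemma~\ref{lem:cauchy}, $B_S$ has rank at least $3$. Its row $a$ is nonzero, so there are $b,c\in Z$ such that rows $a,b,c$ are independent.

Let $u_a\in U_a\cap(U_b+U_c)$, and write $u_a+u_b+u_c=0$ with $u_b\in U_b$ and $u_c\in U_c$. In the expression \eqref{eq:decode} for $u_s(\gamma_s)$, all terms with $j\in S$ vanish. So for every $r\notin S$,
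\[
\sum_{s\in\{a,b,c\}}\frac{u_s(\gamma_s)}{\gamma_s(r)}
=\sum_{j\notin S}\phi_j\Bigg(\sum_{s\in\{a,b,c\}}\frac{\gamma_s(j)}{\gamma_s(r)}\,u_s\Bigg).
\]
The term $j=r$ is $\phi_r(0)=0$. Only $t$ terms remain, so the left side lies in $P$ for every $r\notin S$. As rows $a,b,c$ of $B_S$ are independent, each $u_s(\gamma_s)$ lies in $P$. In particular, $\psi(u_a)=0$.

Thus $\psi$ vanishes on $U_a\cap(U_b+U_c)$, which has codimension at most $\delta_{bc}$ in $U_a$. Hence $\dim\psi(U_a)\le\delta_{bc}$. A second server $a'\notin Z$ likewise gives $\dim\psi(U_{a'})\le\delta_{b'c'}$ for some distinct $b',c'\in Z$. The pair $\{a,a'\}$ differs from both $\{b,c\}$ and $\{b',c'\}$, so
\begin{equation}\label{eq:lower}
\lambda=\dim\psi(U)\le\delta_{aa'}+\delta_{bc}+\delta_{b'c'}\le2\Delta .
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower}, $(kn(n-1)+1)\lambda\le2(n-1)\sum_j\ell_j$. Taking expectations and using \eqref{eq:lambda} gives the stated bound on $kL/D$.
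\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:converse} together determine the scope of~\cite[Thm.~2]{source}.

\begin{corollary}
Let $C$ be a linear MDS code. The rate \eqref{eq:rate} is achieved by a $\T$-secure linear PIR scheme for all $m$, all $\T$ and all $1\le t\le n-k$ with $|I_t|\ge k$ if and only if $C$ is of Reed--Solomon type.
\end{corollary}

\section{Partitions of the Servers}\label{sec:partition}

The remaining rates in~\cite{source} concern patterns in which every colluding set lies inside a fixed set $W\subseteq[n]$ or inside its complement. Let $e$ be the indicator vector of $W$, and take one stripe per file. In the \emph{$(\rep,e)$-scheme}, the user draws a uniform $u\in\F^m$. She sends $u$ to the servers outside $W$, and $u$ plus the $i^{th}$ unit vector to those in $W$. Each side sees one uniform vector, so the scheme is secure.

The response vector is a word of $C$ plus $e\star y^i$, where $y^i\in C$ is the encoded file and $\star$ is the coordinatewise product. As in~\cite{source}, the number of symbols retrieved is the rank of the map $y^i\mapsto e\star y^i \bmod C$, and the rate of this single round is that rank divided by $n$. The rank equals $\dim(C+e\star C)-k$, and
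\[
C+e\star C=(e\star C)\oplus\big((\mathbf 1-e)\star C\big).
\]
The two summands are the projections of $C$ to $W$ and to its complement. The rank is therefore the familiar state space dimension of $C$ at this cut~\cite{Forney}. If $C$ is MDS and $w=|W|$, it equals $\min\{k,w\}+\min\{k,n-w\}-k$. Expanding the minima gives the following.

\begin{theorem}[{\cite[Thms.~3 and~4]{source}}]
Let $C$ be any linear MDS code, and let $e$ be a $0$-$1$ vector of weight $w$. The $(\rep,e)$-scheme has rate
\[
\frac{\min\{k,\,n-k,\,w,\,n-w\}}{n}.
\]
If $w\le k$ and $n-w\le k$, this equals $(n-k)/n$.
\end{theorem}

The proof in~\cite{source} also takes $e$ to be a $0$-$1$ vector, and the formula requires this. Adding a constant to all entries of $e$ leaves the rank unchanged, but can raise the weight to $n$ when $|\F|>2$.

\section{Conclusion}

For storage codes of Reed--Solomon type, the rate of~\cite{source} for arbitrary collusion patterns follows from interpolation alone. Interpolation hides the marks, removes the noise and rebuilds the file. For every other linear MDS code, linear zero-error schemes fall short of that rate when any $n-k-1$ servers may collude and the number of files is large. We have not determined the best rate for those codes, nor whether nonlinear schemes can do better.

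\end{document}
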